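# An Asymptotically Sharp Plotkin Bound for the Asymmetric Hamming Bidistance over Binary Asymmetric Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Fan, Tang and Zhou bounded the error probability of a code on the binary asymmetric channel through its asymmetric Hamming bidistance (AHB) distribution, and computed this distribution for few-weight codes and for codes from symmetric designs. We determine how small their bound, and the error probability itself, can be for long codes with $M$ codewords. For fixed crossover probabilities $0<p<q<1/2$, the best error exponent $E_M$ satisfies $E_M\le\frac\beta2\cdot\frac{M}{M-\Lambda}$ for all $M>\Lambda$, and
$$E_M=\frac\beta2\left(1+\frac{\Lambda}{M}+O\Big(\frac{\ln M}{M^2}\Big)\right).$$
Here $\beta$ is the Bhattacharyya distance of the channel and $\Lambda>1$ is an explicit constant, which is unbounded as $p\to0$. Constant-weight codes and linear codes reach only the coefficient $1$ in place of $\Lambda$, and no family with a bounded number of weights reaches $\Lambda$. The converse uses a positive kernel built from $q^{-1}$-Hermite polynomials. The matching codes are products of designs whose weights follow a hyperbolic sine progression.

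**Index Terms:** Binary asymmetric channel, asymmetric Hamming bidistance, Plotkin bound, error exponent, few-weight code.

## I. Introduction

Codes with a fixed number of codewords and growing length were studied by Shannon, Gallager and Berlekamp [10] as the first step toward their low-rate bounds on the decoding error probability. We consider such codes on the *binary asymmetric channel* (BAC), the memoryless channel with
$$\Pr(1|0)=p,\qquad \Pr(0|1)=q,\qquad 0<p\le q<1/2 .$$
Let $E_M$ be the best error exponent of codes with $M$ codewords, and put $\beta=-\ln\big(\sqrt{q(1-p)}+\sqrt{p(1-q)}\big)$.

It was proved in [10] that $E_M\to\beta/2$. The same paper determines $E_M$ for pairwise reversible channels. Among BACs these are the symmetric ones, where the answer is the Plotkin bound [8]: $E_M=\frac\beta2\cdot\frac M{M-1}$ for even $M$. For $p<q$ the exponent of a pair of codewords is not additive over the coordinates, and Plotkin's averaging fails. The usual remedies are to pass to a nearly symmetric subcode (see [1]) or to use a larger additive distance (see [3]). Both lose the term of order $1/M$. For adversarial errors on the Z-channel, Polyanskii and Zhang [9] showed that the largest codes correcting a fraction $1/4+\varepsilon$ of errors have size $\Theta(\varepsilon^{-3/2})$, with different constants in the two directions; see also [7]. To our knowledge, the coefficient of $1/M$ in $E_M$ has not been determined for any BAC with $0<p<q$.

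Recently, Wang, Fan, Tang and Zhou [11] introduced the *asymmetric Hamming bidistance* (AHB), which records the two directions of disagreement between codewords separately. They expressed the union bound through the AHB distribution. They then computed this distribution for two-weight and certain three-weight projective codes, and for codes with at most two weights derived from symmetric balanced incomplete block designs (SBIBDs). They proposed the use of the AHB in code design as future work. This raises two questions: how much can be gained by optimizing the AHB distribution, and can codes with few weights realize the gain?

In this paper we answer both questions for long codes. For $p<q$ we define in (5) a constant $\Lambda>1$, put $r=(\Lambda-1)/(\Lambda+1)$, and prove the following.

1. A code with $t$ distinct weights and exponent at least $\frac\beta2(1+\varepsilon)$, where $\varepsilon>0$, has at most $\Lambda(1-r^t)(1+1/\varepsilon)$ codewords (Theorem 2).
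2. The constant $\Lambda$ is best possible, and $E_M=\frac\beta2\big(1+\Lambda/M+O(M^{-2}\ln M)\big)$ (Theorems 3 and 4). At the same exponent, the best codes thus have asymptotically $\Lambda$ times as many codewords as the codes of Hadamard SBIBDs.
3. With a fixed number $t$ of weights, the coefficient of $1/M$ falls short of $\Lambda$ by between $\Lambda r^t$ and $2\Lambda r^t$. Optimal codes of length at least $M^4$ have $\Omega(\ln M)$ weights. For linear codes the coefficient is at most $1$ (Theorems 5 and 6).

The same formula for the coefficient holds, with a larger error term, on every binary-input discrete memoryless channel with positive transition probabilities and distinct rows (Theorem 7).

Section II relates the AHB bound to the error exponent. Section III proves the new Plotkin bound, and Section IV gives the matching construction. Section V treats few-weight codes, linear codes and other channels. Section VI concludes.

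## II. Preliminaries

From now on $0<p<q<1/2$, except in Section V-C. Constants implied by $O(\cdot)$ depend only on the channel.

### A. Binary Codes and the Bidistance

Let $C\subseteq\mathbb F_2^n$ be a code of size $M\ge2$. We say that $C$ *has $t$ weights* if the Hamming weight takes exactly $t$ values on $C$, the value $0$ included if it occurs. The AHB of two words is the pair $(d_{10},d_{01})$, where $d_{ab}=|\{i:x_i=a,\ y_i=b\}|$. We use the normalized quantities
$$m(\mathbf x)=1-\frac{2\,\mathrm{wt}(\mathbf x)}n,\qquad \delta(\mathbf x,\mathbf y)=\frac{2(d_{01}+d_{10})}n,\qquad \Delta(\mathbf x,\mathbf y)=\frac{2(d_{01}-d_{10})}n .$$
Note that $\Delta(\mathbf x,\mathbf y)=m(\mathbf x)-m(\mathbf y)$.

### B. Maximum Likelihood Decoding and the Error Exponent

As in [11], $P_e(C)$ is the average error probability of maximum likelihood decoding, with ties counted as errors. Let $P_2(\mathbf x\to\mathbf y)$ be the probability that $\mathbf y$ is at least as likely as $\mathbf x$ when $\mathbf x$ is sent. It depends only on the AHB of the pair, and the bound of [11, Theorem 1] is
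$$P_e(C)\le B_{\rm AHB}(C)=\frac1M\sum_{\mathbf x\ne\mathbf y}P_2(\mathbf x\to\mathbf y).$$

The function
$$\mu(s)=-\ln\big((1-p)^{1-s}q^s+p^{1-s}(1-q)^s\big)$$
satisfies $\mu(0)=\mu(1)=0$ and $\mu''<0$. The *Chernoff distance* of two words is
$$D(\mathbf x,\mathbf y)=\max_{0\le s\le1}\Big(-\ln\sum_{\mathbf z}\Pr(\mathbf z|\mathbf x)^{1-s}\Pr(\mathbf z|\mathbf y)^s\Big)=\max_{0\le s\le 1}\big(d_{01}\mu(s)+d_{10}\mu(1-s)\big).\tag{1}$$
We call $E(C)=\frac1n\min_{\mathbf x\neq\mathbf y}D(\mathbf x,\mathbf y)$ the *exponent* of $C$. The next lemma is a standard tilting estimate in the manner of [10].

**Lemma 1.** *Both $-\ln P_e(C)$ and $-\ln B_{\rm AHB}(C)$ equal $nE(C)+O(\ln(nM))$.*

*Proof.* The Chernoff bound gives $B_{\rm AHB}(C)\le Me^{-nE(C)}$. For the other direction, take a pair with $D(\mathbf x,\mathbf y)=nE(C)=:D$, and let $s\in(0,1)$ be the maximizer in (1). Put
$$\widetilde P(\mathbf z)=e^{D}\Pr(\mathbf z|\mathbf x)^{1-s}\Pr(\mathbf z|\mathbf y)^s,\qquad L(\mathbf z)=\ln\frac{\Pr(\mathbf z|\mathbf y)}{\Pr(\mathbf z|\mathbf x)} .$$
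Then $\widetilde P$ is a product distribution under which $L$ has mean zero, and
$$MP_e(C)\ge\sum_{\mathbf z}\min\{\Pr(\mathbf z|\mathbf x),\Pr(\mathbf z|\mathbf y)\}\ge e^{-D}\sum_{\mathbf z}\widetilde P(\mathbf z)e^{-|L(\mathbf z)|}.$$
Under $\widetilde P$, the variable $L$ is an affine function, with slopes $O(1)$, of two independent binomial variables. With probability at least $(n+1)^{-2}$ both equal their modes. These lie within $1$ of the means, so in that case $L=O(1)$. ∎

Repeating all coordinates equally often does not change $E(C)$. Hence, if $P^*(n,M)$ is the least error probability of a code of length $n$ and size $M$, then
$$E_M:=\lim_{n\to\infty}-\frac1n\ln P^*(n,M)=\sup\{E(C):|C|=M\}.\tag{2}$$

### C. The Channel Constants and the Classical Bound

We have $\beta=\mu(1/2)$. For $|\tau|\le1/2$, write $\mu(\frac12+\tau)=\beta\,(f(\tau)+g(\tau))$ with $f$ even and $g$ odd. Then $|g|\le f\le f(0)=1$, and (1) becomes
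$$D(\mathbf x,\mathbf y)=\frac{n\beta}2\,\Phi(\delta,\Delta),\qquad \Phi(\delta,\Delta)=\max_{|\tau|\le1/2}\big(\delta f(\tau)+\Delta g(\tau)\big).\tag{3}$$
Define
$$\kappa=\frac{\mu'(1/2)^2}{2\,\mu(1/2)\,|\mu''(1/2)|},\tag{4}$$
$$\Lambda=\sqrt{1+4\kappa},\qquad r=\frac{\Lambda-1}{\Lambda+1},\qquad\text{so that}\qquad \kappa=\frac r{(1-r)^2},\quad\Lambda=\frac{1+r}{1-r}.\tag{5}$$

For a constant-weight code, $\Delta=0$ and $\Phi=\delta$. The Plotkin bound then gives
$$E(C)\le\frac\beta2\cdot\frac M{M-1}.\tag{6}$$
The blocks of a Hadamard SBIBD on $M$ points form a code with $E(C)=\frac\beta2(1+1/M)$, which nearly attains (6). For general codes, however, (6) is false.

**Example 1.** In a $3\times3$ array, take the indicators of the three rows and of the complements of the three columns. This code has $n=9$, $M=6$ and AHB distribution $\{(3,3)^{12},(1,4)^9,(4,1)^9\}$. Let $(p,q)=(10^{-4},0.1)$, so that $\beta\approx1.1218$. Taking $s=0.65$ in (1) for the pairs of type $(1,4)$ gives $E(C)>0.685$. The right side of (6) is less than $0.674$.

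## III. A New Plotkin Bound Based on the Bidistance

We first turn a lower bound on the exponent into a quadratic condition on the bidistances. We then bound the size of the codes that satisfy this condition.

### A. A Quadratic Condition on the Bidistances

**Lemma 2.** *We have $\kappa>0$, and $g(\tau)^2\le4\kappa f(\tau)(1-f(\tau))$ for all $|\tau|\le1/2$.*

*Proof.* Put
$$a=\frac14\ln\frac{(1-p)(1-q)}{pq},\qquad\theta=\frac14\ln\frac{q(1-p)}{p(1-q)}>0,\qquad c=\frac1{\cosh^2\theta},\qquad z=2a\tau .$$
By symmetry we may assume $0<z\le a$. Up to an affine function of $z$, $\mu(\frac12+\tau)$ equals $-\ln\cosh(\theta-z)$. Define
$$u(z)=\tfrac12\ln(1+c\sinh^2z),\qquad v(z)=\frac1z\int_0^ze^{-2u(y)}\,dy .$$
The function $v$ decreases strictly from $v(0)=1$. The even part of $-\ln\cosh(\theta-z)$ is $-\ln\cosh\theta-u(z)$. Its odd part has derivative $e^{-2u(z)}\tanh\theta$. Since $f$ and $g$ vanish at $z=a$, we obtain
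$$\beta=u(a),\qquad f=1-\frac{u(z)}{u(a)},\qquad \beta g=z\,(v(z)-v(a))\tanh\theta .$$
Substituting in (4) gives $\kappa=(1-v(a))^2\tanh^2\theta/(2\beta c)>0$.

Let $\rho=\frac{v(z)-v(a)}{1-v(a)}\ge0$. Then $g^2=2\kappa cz^2\rho^2/\beta$, while $4\kappa f(1-f)=4\kappa fu(z)/\beta$. It therefore suffices to prove
$$\rho\le f\qquad\text{and}\qquad\rho\le\frac{2u(z)}{cz^2}.\tag{7}$$

For the first inequality, let $N(z)=z(1-v(z))$. Then $N'=1-e^{-2u}=u'\tanh z$, and so
$$\frac{(zu)'}{N'}=\frac{u}{1-e^{-2u}}+\frac z{\tanh z}.$$
Both terms increase with $z$. The quotient $zu/N=u/(1-v)$ is the average of this function over $[0,z]$ with weight $N'$, so it increases too. Hence $\frac{1-v(z)}{1-v(a)}\ge\frac{u(z)}{u(a)}$, which says that $\rho\le f$.

For the second inequality, note that $\rho\le v(z)$. It is thus enough to show that $z\int_0^ze^{-2u}\le2u(z)/c$. Since $c\le1$, the function $e^{-2u(y)}\cosh^2y$ is nondecreasing, and therefore
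$$\int_0^ze^{-2u(y)}\,dy\le e^{-2u(z)}\cosh^2z\,\tanh z=\frac{u'(z)}c .$$
Also $ze^{-2u(z)}\le u'(z)/c$, because $z\le\sinh z\cosh z$. So the derivative of $z\int_0^ze^{-2u}$ is at most $2u'/c$, and integrating from $0$ proves (7). ∎

**Definition 1.** For $\kappa,\varepsilon>0$, a code is *$(\kappa,\varepsilon)$-separated* if $\delta+\kappa\Delta^2\ge1+\varepsilon$ for every pair of distinct codewords.

**Lemma 3.** *If $E(C)\ge\frac\beta2(1+\varepsilon)$ with $\varepsilon>0$, then $C$ is $(\kappa,\varepsilon)$-separated.*

*Proof.* Fix a pair, and evaluate $f$ and $g$ at the maximizer in (3). By Lemma 2 and the arithmetic–geometric mean inequality, $\Delta g\le\kappa\Delta^2f+(1-f)$. Hence
$$\varepsilon\le\delta f+\Delta g-1\le f\cdot(\delta+\kappa\Delta^2-1).$$
The claim follows because $0\le f\le1$ and $\varepsilon>0$. ∎

### B. A Positive Kernel

In Lemma 4 and Theorem 1, $\kappa$ may be any positive number, with $\Lambda$ and $r$ given by (5). Put
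$$K(\sigma,\sigma')=1+\sigma\sigma'-\kappa(\sigma-\sigma')^2=1+\kappa\big((r+r^{-1})\sigma\sigma'-\sigma^2-\sigma'^2\big).$$
Define polynomials $h_k$ by $h_{-1}=0$, $h_0=1$ and
$$\sigma h_k(\sigma)=b_{k+1}h_{k+1}(\sigma)+b_kh_{k-1}(\sigma),\qquad b_k=\frac{\sqrt{r\,(r^{-k}-1)}}{1+r}.\tag{8}$$
Up to scaling, these are the $q^{-1}$-Hermite polynomials with base $r$. Let
$$R(\sigma,\sigma')=\sum_{k\ge0}r^kh_k(\sigma)h_k(\sigma'),\qquad S(\sigma,\sigma')=\sum_{k\ge0}h_k(\sigma)h_k(\sigma').$$
The following identity can be read off from the Mehler formula of Ismail and Masson [6]. We give a direct proof.

**Lemma 4.** *For each real $\sigma$, the sequence $\mathbf h(\sigma)=(h_k(\sigma))_{k\ge0}$ decays geometrically. Moreover, $S=(1+r)KR$.*

*Proof.* We have $b_k/b_{k+1}\le\sqrt r$ and $b_k\to\infty$. Thus (8) gives $|h_{k+1}|\le o(1)|h_k|+\sqrt r\,|h_{k-1}|$, which implies geometric decay.

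Let $J$ be the symmetric tridiagonal matrix with zero diagonal and $J_{k,k+1}=b_{k+1}$, so that $J\mathbf h(\sigma)=\sigma\mathbf h(\sigma)$. Let $G=\mathrm{diag}(r^k)$. Then $KR=\mathbf h(\sigma)^{\mathsf T}H\,\mathbf h(\sigma')$, where
$$H=G+\kappa\big((r+r^{-1})JGJ-J^2G-GJ^2\big).$$
Each of the four matrices here is banded with bounded entries, so all series converge absolutely.

The only possible off-diagonal entries of $H$ are
$$H_{k,k+2}=H_{k+2,k}=\kappa b_{k+1}b_{k+2}\big((r+r^{-1})r^{k+1}-r^{k+2}-r^k\big)=0 .$$
On the diagonal, (5) and (8) give
$$H_{kk}=r^k\Big(1+\kappa(1-r^2)\big(r^{-2}b_k^2-b_{k+1}^2\big)\Big)=r^k\Big(1+\frac{r^{-k}}{1+r}-1\Big)=\frac1{1+r}.\qquad∎$$

### C. The New Bound

We can now prove the main result of this section.

**Theorem 1.** *A $(\kappa,\varepsilon)$-separated code $C$ with $t$ weights has size*
$$M\le\Lambda\,(1-r^t)\Big(1+\frac1\varepsilon\Big).$$

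*Proof.* The vectors $n^{-1/2}\big((-1)^{x_i}-m(\mathbf x)\big)_{i=1}^n$, for $\mathbf x\in C$, have the Gram matrix
$$\Gamma(\mathbf x,\mathbf y)=1-\delta(\mathbf x,\mathbf y)-m(\mathbf x)m(\mathbf y).\tag{9}$$
Put $\sigma_{\mathbf x}=m(\mathbf x)/\sqrt\varepsilon$. Write $K_{\mathbf{xy}}$ for $K(\sigma_{\mathbf x},\sigma_{\mathbf y})$, and similarly for $R$ and $S$. By Definition 1,
$$\Gamma(\mathbf x,\mathbf y)\le-\varepsilon K_{\mathbf{xy}}\quad(\mathbf x\ne\mathbf y),\qquad\Gamma(\mathbf x,\mathbf x)=1+\varepsilon-\varepsilon K_{\mathbf{xx}}.\tag{10}$$

Since $R_{\mathbf{xx}}\ge1$, we may define
$$F(\mathbf x,\mathbf y)=\frac{R_{\mathbf{xy}}^2}{R_{\mathbf{xx}}R_{\mathbf{yy}}}.$$
This matrix has nonnegative entries and unit diagonal. It is positive semidefinite by the Schur product theorem, so $\sum_{\mathbf x,\mathbf y}F(\mathbf x,\mathbf y)\Gamma(\mathbf x,\mathbf y)\ge0$. By (10) and Lemma 4,
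$$\Big(1+\frac1\varepsilon\Big)M\ \ge\ \sum_{\mathbf x,\mathbf y}F(\mathbf x,\mathbf y)K_{\mathbf{xy}}=\frac1{1+r}\sum_{\mathbf x,\mathbf y}\frac{R_{\mathbf{xy}}S_{\mathbf{xy}}}{R_{\mathbf{xx}}R_{\mathbf{yy}}}=\frac1{1+r}\sum_{k\ge0}r^k\|Y_k\|^2,\tag{11}$$
where
$$Y_k=\sum_{\mathbf x\in C}\frac{h_k(\sigma_{\mathbf x})}{R_{\mathbf{xx}}}\,\mathbf h(\sigma_{\mathbf x})\in\ell^2 .$$

Let $e_0,e_1,\ldots$ be the standard basis of $\ell^2$. The definition of $R$ gives $\sum_kr^k\langle Y_k,e_k\rangle=M$. Let $\Pi$ be the orthogonal projection onto the span of the vectors $\mathbf h(\sigma_{\mathbf x})$, which has dimension at most $t$. The numbers $\pi_k=\|\Pi e_k\|^2$ lie in $[0,1]$ and have sum at most $t$. Hence $\sum_kr^k\pi_k\le(1-r^t)/(1-r)$.

Since $\Pi Y_k=Y_k$, we have $|\langle Y_k,e_k\rangle|\le\sqrt{\pi_k}\,\|Y_k\|$. The Cauchy–Schwarz inequality and (11) now yield
$$M^2\le\Big(\sum_kr^k\pi_k\Big)\Big(\sum_kr^k\|Y_k\|^2\Big)\le\frac{1-r^t}{1-r}\,(1+r)\Big(1+\frac1\varepsilon\Big)M.\qquad∎$$

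**Theorem 2.** *On the BAC with $0<p<q<1/2$, a code with $t$ weights and $E(C)\ge\frac\beta2(1+\varepsilon)$, where $\varepsilon>0$, has at most $\Lambda(1-r^t)(1+1/\varepsilon)$ codewords. In particular, for every $M>\Lambda$,*
$$E_M\le\frac\beta2\cdot\frac M{M-\Lambda}.$$

*Proof.* The first claim combines Lemma 3 and Theorem 1. It implies $\varepsilon\le\Lambda/(M-\Lambda)$, and (2) gives the second. ∎

**Remark 1.** Testing a Gram matrix against a positive kernel is the principle behind Delsarte's method [4]. Our choice of $F$ was guided by the function $\frac1{1-x^2}\big(\frac{\sin\pi x}{\pi x}\big)^2$, which Cohn and Elkies [2] use for packings of the line. The product $FK$ plays the role of that function for the kernel $K$, which is not translation invariant.

## IV. Codes from Products of Designs

We now show that the constant $\Lambda$ cannot be lowered. The idea of stacking independent constant-weight layers with weights near $n/2$ is taken from Polyanskii and Zhang [9]. What is new is the choice of the weights and sizes of the layers.

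### A. The Construction

**Construction 1.** Let $G_1,\ldots,G_t$ be disjoint point sets of sizes $M_j\ge2$, and let $m_1,\ldots,m_t\in(-1,1)$ be distinct rational numbers. Put $k_j=M_j(1-m_j)/2$. Choose subsets $B_j\subseteq G_j$ independently, as follows. The size of $B_j$ is $\lfloor k_j\rfloor$ or $\lceil k_j\rceil$, with mean $k_j$, and $B_j$ is uniform among the subsets of its size.

Let $n$ be a common denominator of the probabilities of the blocks $B=B_1\cup\cdots\cup B_t$, and list each block $n\Pr(B)$ times. The codewords are the rows of the resulting point–block incidence matrix. The rows indexed by $G_j$ form the $j$-th *layer*.

**Lemma 5.** *Every row $\mathbf x$ in layer $j$ has $m(\mathbf x)=m_j$. Rows in different layers $i,j$ have $\delta=1-m_im_j$. Two different rows in layer $j$ have*
$$\delta\ge1+\frac1{M_j}-\frac{M_j}{M_j-1}m_j^2 .$$
*In particular, they have $\delta\ge1+\varepsilon$ whenever $\varepsilon>0$ and $M_j+2\le1/(\varepsilon+m_j^2)$.*

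*Proof.* Let $\chi_x=-1$ if the point $x$ lies in the random block, and $\chi_x=1$ otherwise. Then $m(\mathbf x)=\mathbb E\chi_x$ and $1-\delta(\mathbf x,\mathbf y)=\mathbb E\chi_x\chi_y$. This gives the first two claims.

The sum $\sum_{x\in G_j}\chi_x$ has mean $M_jm_j$ and variance at most $1$. By symmetry, $\delta$ is the same for all pairs in the layer, so $M_j+M_j(M_j-1)(1-\delta)\le M_j^2m_j^2+1$. This is the third claim. The last one follows from $M_j^2/(M_j-1)\le M_j+2$. ∎

**Lemma 6.** *Write $r=e^{-2\omega}$, and for $1\le j\le t$ put*
$$\phi_j=(2j-t-1)\omega,\qquad\sigma_j=\frac{\sinh\phi_j}{\cosh\omega}.$$
*Then $\sigma_j^2\le r^{-t}$, $K(\sigma_i,\sigma_j)\le0$ for $i\ne j$, and*
$$\sum_{j=1}^t\frac1{1+\sigma_j^2}=\Lambda\,\frac{1-r^t}{1+r^t}.$$

*Proof.* The first claim holds because $|\sigma_j|\le e^{t\omega}$. We have $\kappa=1/(4\sinh^2\omega)$ and $\Lambda=\coth\omega$. The addition formulas give
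$$K(\sigma_i,\sigma_j)=\frac{\big(\cosh2\omega-\cosh(\phi_i-\phi_j)\big)\big(\cosh2\omega+\cosh(\phi_i+\phi_j)\big)}{\sinh^22\omega},$$
which is nonpositive when $|\phi_i-\phi_j|\ge2\omega$. They also give
$$\frac1{1+\sigma_j^2}=\frac{\cosh^2\omega}{\cosh(\phi_j+\omega)\cosh(\phi_j-\omega)}=\frac\Lambda2\big(\tanh(\phi_j+\omega)-\tanh(\phi_j-\omega)\big).$$
The sum telescopes to $\Lambda\tanh(t\omega)$. ∎

**Theorem 3.** *There are constants $c_1,c_2>0$, depending only on the channel, with the following property. For every $t\ge1$ and $0<\varepsilon\le c_1r^t$, there is a code $C$ with $t$ weights such that*
$$E(C)\ge\frac\beta2(1+\varepsilon)\qquad\text{and}\qquad|C|\ge\frac\Lambda\varepsilon\cdot\frac{1-r^t}{1+r^t}-c_2t .$$

*Proof.* Define
$$Q(m,m')=\kappa(m-m')^2-mm'=\frac{(m-rm')(rm-m')}{(1-r)^2}.$$
For small $\Delta$, the choice $\tau=\Delta\mu'(1/2)/|\mu''(1/2)|$ gives $f=1-\kappa\Delta^2+O(\Delta^4)$ and $g=2\kappa\Delta+O(|\Delta|^3)$. By (3), there are therefore constants $c_0,\eta_0>0$ such that
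$$\Phi(1-mm',\,m-m')\ge1+Q(m,m')-c_0m^4\qquad\text{whenever }|m'|\le|m|\le\eta_0 .\tag{12}$$

Let $\alpha=16c_0/r$, and with $\sigma_j$ as in Lemma 6 put
$$z_j=\sqrt\varepsilon\,\sigma_j,\qquad m_j=z_j+\alpha z_j^3 .$$
The cubic term will absorb the error in (12). Since $z_j^2\le c_1$, we can choose $c_1$ so small that $\alpha z_j^2\le1$, $|m_j|\le\eta_0$ and $\varepsilon+m_j^2\le1/5$ for all $j$.

*Pairs from different layers.* Let $i\ne j$. The form $Q$ is symmetric and invariant under a simultaneous change of sign, and $\Phi$ is even in $\Delta$. So we may assume $z_i\ge|z_j|$, and then $z_i>0$. Lemma 6 gives
$$Q(z_i,z_j)=\varepsilon\big(1-K(\sigma_i,\sigma_j)\big)\ge\varepsilon .$$
As $z_i-rz_j\ge(1-r)z_i>0$, the factorization of $Q$ forces $z_j<rz_i$. Consequently
$$m_i-rm_j\ge z_i-rz_j,\qquad rm_i-m_j\ge(rz_i-z_j)+\alpha(r-r^3)z_i^3 .$$
Multiplying these inequalities and using $m_i\le2z_i$, we get
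$$Q(m_i,m_j)\ge\varepsilon+\alpha r(1+r)z_i^4>\varepsilon+c_0m_i^4 .$$
By (12), $\Phi(1-m_im_j,\,m_i-m_j)>1+\varepsilon$.

*Sizes of the layers.* Since $0\le m_j^2-z_j^2\le3\alpha z_j^4$,
$$\frac1{\varepsilon+m_j^2}\ge\frac1{\varepsilon+z_j^2}-3\alpha=\frac1{\varepsilon(1+\sigma_j^2)}-3\alpha .$$
Replace the $m_j$ by distinct rationals so close that the strict inequalities for $\Phi$ persist and each $1/(\varepsilon+m_j^2)$ changes by at most $1$. Apply Construction 1 with $M_j=\lfloor1/(\varepsilon+m_j^2)\rfloor-2\ge2$.

By Lemma 5 and $\Phi\ge\delta$, pairs within a layer also have $\Phi\ge1+\varepsilon$. So all rows are distinct and $E(C)\ge\frac\beta2(1+\varepsilon)$. Lemma 6 gives the bound on $|C|=\sum_jM_j$, with $c_2=3\alpha+4$. ∎

### B. The Optimal Exponent

**Theorem 4.** *On the BAC with $0<p<q<1/2$, as $M\to\infty$,*
$$E_M=\frac\beta2\left(1+\frac\Lambda M+O\Big(\frac{\ln M}{M^2}\Big)\right),\tag{13}$$
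*and an exponent of this form is attained by codes with at most $\log_{1/r}M$ weights. Moreover, uniformly in $n\ge M$,*
$$-\frac1n\ln P^*(n,M)=\frac\beta2\Big(1+\frac\Lambda M\Big)+O\left(\frac{\ln M}{M^2}+\sqrt{\frac{\ln M}n}\right).\tag{14}$$
*The same formula holds for the least value of $B_{\rm AHB}$ over codes of length $n$ and size $M$.*

*Proof.* The upper bounds follow from Theorem 2 and Lemma 1.

For the lower bounds, fix an integer $t_0\ge0$ with $\Lambda r^{t_0}\le c_1$, and set
$$t=\lfloor\log_{1/r}M\rfloor-t_0,\qquad\varepsilon=\frac{\Lambda}{M+c_2t}\cdot\frac{1-r^t}{1+r^t}.$$
Then $\varepsilon\le\Lambda/M\le c_1r^t$. Also $r^t=O(1/M)$, so $\varepsilon=\Lambda/M-O(M^{-2}\ln M)$. Theorem 3 gives a code with at least $M$ words. Any subcode $C$ of size $M$ proves (13).

Now form a code of length $n$ by sampling $n$ coordinates of $C$ independently and uniformly. By Hoeffding's inequality [5] and a union bound over pairs, some sample changes every $\delta$ and $\Delta$ by $O(\sqrt{\ln M/n})$. The function $\Phi$ is $1$-Lipschitz in each variable, so the exponent changes by the same order. In particular, the words remain distinct for large $M$. Lemma 1 completes the proof. ∎

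Thus the term $\Lambda/M$ dominates the error in (14) as soon as $n/(M^2\ln M)\to\infty$.

**Example 2.** For $q=0.1$, formulas (4) and (5) give the following values.

| $p$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ | $10^{-5}$ |
|---|---|---|---|---|
| $\Lambda$ | $1.07$ | $1.29$ | $1.70$ | $2.39$ |

For fixed $q$ and $p\to0$, we have $\beta\to\frac12\ln\frac1q$, $\mu'(1/2)\to\ln\frac1q$ and $\mu''(1/2)\to0$. Hence $\Lambda\to\infty$. As $p\to q$ we have $\Lambda\to1$, and the bound of Theorem 2 tends to the classical bound (6).

## V. Few-Weight Codes, Linear Codes and Other Channels

The families whose AHB distributions are computed in [11] have at most three weights, and those in [11, Section IV] are linear codes with the zero word removed. We show that either restriction prevents a family from reaching $\Lambda$, whatever its length.

### A. Few-Weight Codes

Let $E_{M,t}$ be the supremum of $E(C)$ over codes of size $M$ with at most $t$ weights.

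**Theorem 5.** *1) For fixed $t$ and $M\to\infty$,*
$$\Lambda\,\frac{1-r^t}{1+r^t}-o(1)\ \le\ M\Big(\frac{2E_{M,t}}\beta-1\Big)\ \le\ \Lambda(1-r^t)+o(1).$$

*2) Let $n\ge M^4$. Every code that minimizes $P_e$, or $B_{\rm AHB}$, among codes of length $n$ and size $M$ has at least $\log_{1/r}(M/\ln M)-O(1)$ weights.*

*Proof.* Part 1 follows from Theorems 2 and 3. For part 2 we may assume that $M$ is large. By (14) and Lemma 1, a minimizer has exponent $\frac\beta2(1+\varepsilon)$ with $\varepsilon=\Lambda/M+O(M^{-2}\ln M)$. If it has $t$ weights, Theorem 2 gives
$$r^t\le1-\frac{M\varepsilon}{\Lambda(1+\varepsilon)}=O\Big(\frac{\ln M}M\Big).\qquad∎$$

### B. Linear Codes

The next lemma uses a partition by weight, as in [7], [9].

**Lemma 7.** *Let $\kappa,\varepsilon,\eta>0$. A $(\kappa,\varepsilon)$-separated code has $O(\eta^{-2})$ codewords with $|m(\mathbf x)|\ge\eta$, where the implied constant depends only on $\kappa$.*

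*Proof.* Put $\lambda=1+(2\kappa)^{-1/2}$ and let $0<\zeta\le1$. Consider the $N$ codewords for which $m(\mathbf x)$ has a given sign and $\zeta\le|m(\mathbf x)|\le\lambda\zeta$. For two of them, (9) gives $\Gamma(\mathbf x,\mathbf y)\le\kappa\Delta^2-\zeta^2\le-\zeta^2/2$. Summing $\Gamma$ over this set yields $0\le N-N(N-1)\zeta^2/2$, so $N\le3\zeta^{-2}$. Now sum over both signs and over $\zeta=\eta,\lambda\eta,\lambda^2\eta,\ldots$ ∎

**Theorem 6.** *Let $C$ be a binary linear code, with or without its zero word, and let $M=|C|$. Then*
$$E(C)\le\frac\beta2\Big(1+\frac1M+O(M^{-2})\Big).$$

*Proof.* Removing a word cannot decrease the exponent. So we may assume that $C=V\setminus\{\mathbf 0\}$, where $V$ is linear and $N=|V|$ is large, and that $E(C)=\frac\beta2(1+\varepsilon)$ with $\varepsilon>0$. Each coordinate of $V$ is balanced or identically zero, and therefore
$$\sum_{\mathbf z\in C}m(\mathbf z)\ge-1.\tag{15}$$

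Call $\eta$ *admissible* if more than $N/2$ words of $C$ satisfy $|m|\le\eta$. In that case every $\mathbf z\in C$ is a sum $\mathbf x+\mathbf y$ of two such words, and Lemma 3 gives
$$m(\mathbf z)=1-\delta(\mathbf x,\mathbf y)\le-\varepsilon+4\kappa\eta^2.\tag{16}$$

By Lemma 7, some $\eta=O(N^{-1/2})$ is admissible. So (16) bounds every $m(\mathbf z)$ from above by $O(1/N)$. Together with (15), this gives $\sum_{\mathbf z\in C}|m(\mathbf z)|=O(1)$. By Markov's inequality, some $\eta=O(1/N)$ is then admissible. Summing (16) for this $\eta$ and using (15), we obtain $\varepsilon\le1/(N-1)+O(N^{-2})$. ∎

### C. Other Binary-Input Channels

Let $W$ be a memoryless channel with binary input, finite output alphabet, positive transition probabilities and $W(\cdot|0)\ne W(\cdot|1)$. Put $\mu(s)=-\ln\sum_yW(y|0)^{1-s}W(y|1)^s$. Again $\mu(0)=\mu(1)=0$ and $\mu''<0$. Define $E(C)$, $\beta$, $f$, $g$, $\kappa\ge0$ and $\Lambda$ from $\mu$ as before. The identity (2) holds for $W$ by [10].

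**Theorem 7.** *For every such channel, $E_M=\frac\beta2\big(1+\Lambda/M+O(M^{-3/2})\big)$.*

*Proof.* If $\kappa>0$, the proof of Theorem 3 uses the channel only through the Taylor estimate (12), so the lower bound in (13) still holds. If $\kappa=0$, use Construction 1 with one layer and $m_1=0$.

For the upper bound, consider the ratio $g^2/(4f(1-f))$. It equals $\kappa+O(\tau^2)$ near $\tau=0$. Since $|g|\le f$, it is bounded on $0<|\tau|<1/2$ by some $\kappa'>0$. Let $C$ have size $M$ and exponent $\frac\beta2(1+\varepsilon)$ with $\varepsilon>0$. The proof of Lemma 3 shows that $C$ is $(\kappa',\varepsilon)$-separated.

Put $\eta=M^{-1/4}$ and delete the codewords with $|m|\ge\eta$. By Lemma 7 there are $O(\sqrt M)$ of them. For large $M$, each remaining pair has $|\Delta|\le2\eta$ and $\delta\ge1/2$. Its maximizer $\tau$ in (3) satisfies $\delta(1-f(\tau))\le\Delta g(\tau)$. Here $1-f(\tau)$ is at least a positive constant times $\tau^2$, and $g(\tau)=O(|\tau|)$. Hence $\tau=O(\eta)$.

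The proof of Lemma 3 uses the inequality of Lemma 2 only at the maximizer. So the remaining code is $(\kappa+c_3\eta^2,\varepsilon)$-separated for some constant $c_3>0$. Theorem 1 gives
$$M-O(\sqrt M)\le\big(\Lambda+O(M^{-1/2})\big)(1+1/\varepsilon),$$
and thus $\varepsilon\le\Lambda/M+O(M^{-3/2})$. ∎

## VI. Conclusion

For long codes on the BAC with $0<p<q<1/2$, optimizing the AHB distribution multiplies the $1/M$ term of the Plotkin exponent by exactly $\Lambda=\sqrt{1+4\kappa}$. This holds both for the union bound of [11] and for the true error probability. Constant-weight and linear codes obtain none of this gain. Codes with $t$ weights miss a part of order $r^t$, so the full gain requires an unbounded number of weights.

We have determined the loss for $t$ weights only within a factor of two, and we do not know whether the logarithm in (13) is necessary. The Z-channel, where $\Lambda$ is infinite, is not covered by our results.
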